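# VaR and the differences of convex functionals: Sharp limits of uniform approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** Balbás, Balbás and Balbás approximate VaR by a difference of two CVaRs, and their convergence theorems require the approximation to be uniform on the feasible set. We determine what can be achieved when arbitrary convex functionals replace the CVaRs. On a bounded convex set with interior points in an atomless $L^p$, $1\le p<\infty$, the infimum of the uniform error is positive and equals half the limiting error of their scheme. For long-only portfolios of $d$ assets whose losses differ by at most one in every state, every error $\varepsilon\in(0,1/2)$ can be reached. In the worst such market, the least Jensen gap of the subtracted functional is $(c(\varepsilon)+o(1))\ln d$ as $d\to\infty$, with an explicit constant $c(\varepsilon)$. For equally likely scenarios and bounded, convex, permutation invariant feasible sets, we find the least Jensen gap exactly.

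**Key words** VaR Optimization, Difference of Convex Functionals, Uniform Approximation, Martingales, Entropy.

**A.M.S. Classification** 90C26, 41A30, 91G70, 60G42.

**J.E.L. Classification** C02, C61, G11.

## 1 Introduction

Several methods for minimizing VaR begin by writing it as $G-H$ with $G$ and $H$ convex, that is, as a DC functional. Wozabal *et al.* (2010) and Wozabal (2012) obtained such a formula on finite probability spaces. Nouiehed *et al.* (2019) gave a second one, and Thormann *et al.* (2024) developed the algorithms further. Brandenburg *et al.* (2025) studied minimal exact decompositions of piecewise linear functions, including the median.

Balbás *et al.* (2017) carried this approach to general probability spaces. They showed that VaR is the pointwise limit of difference quotients built from two CVaRs. Their Theorems 4 and 5 recover a minimizer of VaR from minimizers of the quotients, under the hypothesis that the convergence is uniform on the feasible set. They verify the hypothesis in a reinsurance problem and warn that it fails in general in an investment problem. This leaves two questions. Can other convex functionals restore uniform convergence? When they can, how far from affine must they be?

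For general Lipschitz functions, Cepedello Boiso (1998) proved that uniform DC approximation on bounded sets characterizes superreflexive spaces. Raja (2008) and Grelier and Raja (2022) related the approximation of a given function to its dentability. These results do not evaluate the error for VaR, nor do they say whether VaR is easier than other Lipschitz functionals.

We answer the first question on bounded convex sets with interior points in an atomless $L^p$, $1\le p<\infty$. The central difference quotient halves the limiting error of Balbás *et al.* (2017). No DC functional does better, even if its components are discontinuous or unbounded.

For the second question we measure $H$ by its Jensen gap, which is its largest distance from its concave envelope. Consider long-only portfolios of $d$ assets whose losses differ by at most one in every state. For each $\varepsilon\in(0,1/2)$, the gap needed in the worst market is asymptotic to $c(\varepsilon)\ln d$, where $c(\varepsilon)\sim 1/(32\varepsilon)$ for small $\varepsilon$. The constant does not depend on the confidence level. The upper bound holds for every monetary risk measure, so in this sense VaR is as hard to approximate as any of them.

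Several ingredients are borrowed. Trees and martingales were used to test the DC property by Cepedello Boiso (1998) and Kalton *et al.* (2008). The sum in our Lemma 1 is an analogue of the truncated variation of Łochowski (2013). Lemma 2 adapts the averaged convex transforms of Zhang *et al.* (2016). Neyman (2013) used entropy to find the order of the maximal variation of martingales in a simplex. Our hardest markets combine a random covering argument from information theory (see also Dyer *et al.*, 1992) with the alternating geometric weights of Beigel (1994).

Section 2 fixes the notation. Section 3 gives two general lemmas and answers the first question. Section 4 treats finitely many assets. Section 5 deals with equally likely scenarios and with the investment problem, and Section 6 concludes.

## 2 Preliminaries and notations

Let $(\Omega,\mathcal F,\mathbb P)$ be a probability space and fix $\mu\in(0,1)$. Random variables represent losses. The convention of Balbás *et al.* (2017) is recovered by changing $y$ to $-y$. For $0<t<1$ put
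$$V_t(y):=VaR_{1-t}(y)=\min\{c;\ \mathbb P(y>c)\le t\},\qquad V:=V_\mu .$$
The function $t\mapsto V_t(y)$ is non-increasing, and $V_t(a+sy)=a+sV_t(y)$ for $s\ge0$. We will repeatedly use
$$\mathbb P(y\ge c)>\mu\ \Rightarrow\ V(y)\ge c,\qquad \mathbb P(y>c)\le\mu\ \Rightarrow\ V(y)\le c, \tag{1}$$
$$|V_t(y)-V_t(y')|\le\|y-y'\|_\infty . \tag{2}$$
On an atomless space every $y$ can be written as $y=V_T(y)$ almost surely, with $T$ uniform on $(0,1)$ (Föllmer and Schied, 2016, Appendix A.3).

The functional $\varphi_t:=t\,CVaR_{1-t}=\int_0^tV_s\,ds$ is convex on $L^1$. Hence the forward and central quotients
$$Q_\delta:=\frac{\varphi_{\mu+\delta}-\varphi_\mu}{\delta},\qquad C_\delta:=\frac{\varphi_{\mu+\delta}-\varphi_{\mu-\delta}}{2\delta}$$
are DC. The approximation of Balbás *et al.* (2017) is $Q_{1/n}$.

Let $Y\subset L^1$ be non-empty and convex. An *$\varepsilon$-pair* on $Y$ consists of convex functions $G,H:Y\to\mathbb R$ with $|V-(G-H)|\le\varepsilon$ on $Y$. No continuity, boundedness or law invariance is imposed. The *Jensen gap* of $H$ is
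$$J(H):=\sup\Big\{\sum_i\lambda_iH(y_i)-H\Big(\sum_i\lambda_iy_i\Big)\Big\},$$
where the supremum runs over finite convex combinations in $Y$. It ignores affine terms, and it is at most $\operatorname{osc}H:=\sup H-\inf H$. It is also the largest error made when $G-H$ is relaxed to a convex functional by replacing $H$ with its concave envelope. The *price* of the accuracy $\varepsilon$ is
$$\mathcal P(Y,\varepsilon):=\inf\{J(H);\ (G,H)\text{ is an }\varepsilon\text{-pair on }Y\}.$$
Diameters always refer to $\|\cdot\|_\infty$.

Our martingales $(M_k)$ take values in $Y$ or in $\mathbb R^N$. They live on an auxiliary finite probability space and have a deterministic starting point. Expectations and conditional expectations on that space are denoted by $\mathbf E$ and $\mathbf E_k$.

For $u,v\in\mathbb R^N$, write $u\prec v$ if $u$ is a convex combination of permutations of $v$. A chain $v_n\prec\dots\prec v_0$ gives a martingale that starts at $v_n$ and then visits permutations of $v_{n-1},\dots,v_0$, in this order. Let $e_k\in\mathbb R^N$ be the indicator of $\{1,\dots,k\}$ minus the constant $k/N$. For $0<k<l<N$,
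$$\frac kl\,e_l\prec e_k,\qquad \frac{N-l}{N-k}\,e_k\prec e_l . \tag{3}$$
To see this, average $e_k$ over its first $l$ coordinates, and average $e_l$ over its last $N-k$ coordinates.

## 3 Measuring the distance from VaR to the DC functionals

We begin with two general lemmas. The first gives lower bounds and the second gives approximations.

**Lemma 1** *If $(G,H)$ is an $\varepsilon$-pair on $Y$ and $M_0,\dots,M_n$ is a martingale in $Y$, then*
$$J(H)\ \ge\ \mathbf EH(M_n)-H(M_0)\ \ge\ \mathbf E\sum_{k=1}^n\big(V(M_{k-1})-\mathbf E_{k-1}V(M_k)-2\varepsilon\big)^+ .$$

**Proof.** The first inequality follows from the definition of $J$. Put $\Delta_kF=\mathbf E_{k-1}F(M_k)-F(M_{k-1})$. Convexity gives $\Delta_kH\ge0$ and $\Delta_kG\ge0$. Hence we also have
$$\Delta_kH=\Delta_kG-\Delta_k(G-H)\ge-\Delta_kV-2\varepsilon .$$
Take expectations and add over $k$. □

**Lemma 2** *Suppose that $\Phi:Y\to\mathbb R$ satisfies*
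$$\frac12\sum_i\lambda_i\|y_i-z\|_\infty\le\varepsilon+\sum_i\lambda_i\Phi(y_i)-\Phi(z) \tag{4}$$
*for every convex combination $z=\sum_i\lambda_iy_i$ in $Y$. Then the convex envelopes $G$ of $\Phi+V/2$ and $H$ of $\Phi-V/2$ form an $\varepsilon$-pair, and*
$$J(H)\le\operatorname{osc}\Phi+\tfrac12\operatorname{diam}Y+\varepsilon .$$

**Proof.** Let $F=\Phi\pm V/2$. By (2) and (4), $\sum_i\lambda_iF(y_i)\ge F(z)-\varepsilon$. The convex envelope of $F$ at $z$ is the infimum of these sums, so it lies between $F(z)-\varepsilon$ and $F(z)$. The errors in $G$ and $H$ both belong to $[-\varepsilon,0]$, so their difference belongs to $[-\varepsilon,\varepsilon]$. The bound on $J(H)$ follows from $\operatorname{osc}V\le\operatorname{diam}Y$. □

Next we show that a jump of the quantile function obstructs every DC approximation.

**Lemma 3** *Suppose that $\mathbb P$ is atomless, $\mathbb P(A)=\mu$ and $a<b$. Let $y^*\in L^1$ satisfy $y^*\ge b$ on $A$ and $y^*\le a$ outside $A$. Let $B$ be an event with $\mathbb P(B\cap A)>0$ and $\mathbb P(B\setminus A)>0$. Then there is no $\varepsilon$-pair with $\varepsilon<(b-a)/2$ on*
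$$Z:=\{y;\ y=y^*\text{ outside }B,\ a\le y\le b\text{ on }B\}.$$

**Proof.** We may take $a=0$ and $b=1$. Suppose that $(G,H)$ is an $\varepsilon$-pair, and fix $\gamma$ with $\varepsilon<\gamma<1/2$. The set $Z$ is symmetric about a point $z_0$. After adding the convex function $H(2z_0-y)-2H(z_0)$ to both $G$ and $H$, we may assume that $H\ge0$.

For every $m\ge1$ choose $n_m$ with $2n_m(\gamma-\varepsilon)>m$. For $K\ge2$, consider the following vectors of $\mathbb R^{2K}$:
$$v_0=\frac12+e_K,\qquad v_j=\frac12+\frac K{K+1}\Big(\frac{K-1}{K+1}\Big)^{j-1}e_{K+(-1)^j},\quad 1\le j\le2n_m .$$
By (3), $v_{2n_m}\prec\dots\prec v_1\prec v_0$. Choose $K=K_m$ so large that, for $1\le j\le 2n_m$:

- if $j$ is even, then $K+1$ coordinates of $v_j$ are at least $1/2+\gamma$;
- if $j$ is odd, then $K+1$ coordinates of $v_j$ are at most $1/2-\gamma$.

The permutations of $v_0$ have $K_m$ ones and $K_m$ zeros. We call them *patterns*.

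Choose disjoint events $B_1,B_2,\dots\subset B$, called *blocks*. Block $B_m$ consists of $2K_m$ cells of probability $w_m>0$, half of them inside $A$ and half outside. Take the $w_m$ to decrease so fast that
$$\tau_m:=\sum_{j>m}K_jw_j<w_m .$$
We identify vectors of $\mathbb R^{2K_m}$ with functions on $B_m$ that are constant on cells. Let $Z_0$ be the set of $y\in Z$ that equal $1_A$ on $B\setminus\bigcup_mB_m$.

We will choose patterns $\pi_1,\pi_2,\dots$ such that $H>m$ on
$$Z_m:=\{y\in Z_0;\ y=\pi_j\text{ on }B_j\text{ for }j\le m\}.$$
This finishes the proof, because the variable that carries all these patterns belongs to every $Z_m$, whereas $H$ is finite.

Suppose that $\pi_1,\dots,\pi_{m-1}$ have been chosen and that no $\pi_m$ works. Then for every pattern $\pi$ there is $y_\pi\in Z_{m-1}$ with $y_\pi=\pi$ on $B_m$ and $H(y_\pi)\le m$. Let $(X_k)$ be the martingale given by the chain above, and let $\Pi$ be its final pattern. Then $M_k=\mathbf E_k\,y_\Pi$ is a martingale in $Z_{m-1}$, and $M_k=X_k$ on $B_m$.

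Outside $\bigcup_{j\ge m}B_j$, the variable $M_k$ is at least $1$ on an event of probability $\mu-K_mw_m-\tau_m$, and at most $0$ elsewhere. Suppose that $X_k$ is a permutation of $v_j$ with $j\ge1$. Then
$$\begin{aligned}
\mathbb P(M_k\ge1/2+\gamma)&\ge\mu+w_m-\tau_m>\mu&&\text{if $j$ is even},\\
\mathbb P(M_k>1/2-\gamma)&\le\mu-w_m+\tau_m<\mu&&\text{if $j$ is odd}.
\end{aligned}$$
By (1), $V$ falls by at least $2\gamma$ in each of $n_m$ steps. Lemma 1 now gives the contradiction
$$m\ge\mathbf EH(y_\Pi)-H(M_0)\ge2n_m(\gamma-\varepsilon)>m .\qquad□$$

Define the *largest jump* on $Y$ by
$$\Gamma(Y):=\sup_{y\in Y}\Big(\lim_{t\uparrow\mu}V_t(y)-V_\mu(y)\Big).$$

**Theorem 4** *Suppose that $\mathbb P$ is atomless, $1\le p<\infty$, and $Y\subset L^p$ is convex and bounded with non-empty interior. Then $0<\Gamma(Y)<\infty$, and the following hold.*

*a) Every pair of convex functions $G,H:Y\to\mathbb R$ satisfies $\sup_Y|V-(G-H)|\ge\Gamma(Y)/2$.*

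*b) $\lim_{\delta\downarrow0}\sup_Y|V-C_\delta|=\Gamma(Y)/2$.*

*c) $\lim_{\delta\downarrow0}\sup_Y|V-Q_\delta|=\Gamma(Y)$.*

**Proof.** For $0<\delta\le\delta_0:=\min\{\mu,1-\mu\}/2$, put $\Gamma_\delta=\sup_Y(V_{\mu-\delta}-V_{\mu+\delta})$. Markov's inequality shows that $\Gamma_\delta<\infty$. As $\delta\downarrow0$, it decreases to a limit $\Gamma^*\ge\Gamma(Y)$. Since $V_t$ is non-increasing in $t$,
$$|V-Q_\delta|\le\Gamma_\delta,\qquad|V-C_\delta|\le\Gamma_\delta/2\qquad\text{on }Y. \tag{5}$$
If $y=V_T(y)$ is an interior point and $\theta>0$ is small, then $y+\theta1_{\{T<\mu\}}$ lies in $Y$ and has a jump of at least $\theta$. Thus $\Gamma(Y)>0$.

Fix $0<g<\Gamma^*$. We construct an interior point with a jump of at least $g$. Since $L^\infty$ is dense in $L^p$, the set $Y$ contains an $L^p$ ball of some radius $\rho>0$ around some $y_0\in L^\infty$. Choose $\theta\in(0,1)$ with
$$(1-\theta)\Gamma^*-2\theta\|y_0\|_\infty>g,$$
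and then $\delta\le\delta_0$ with $\Gamma_{\delta_0}(2\delta)^{1/p}<\theta\rho$. By (2), there is $y_1\in Y$ such that $y=(1-\theta)y_1+\theta y_0$ satisfies $V_{\mu-\delta}(y)-V_{\mu+\delta}(y)\ge g$. The ball of radius $\theta\rho$ around $y$ lies in $Y$.

Write $y=V_T(y)$, $a=V_{\mu+\delta}(y)$, $b=V_{\mu-\delta}(y)$ and $A=\{T<\mu\}$. Obtain $y^*$ from $y$ by setting it equal to $b$ on $\{\mu-\delta<T<\mu\}$ and to $a$ on $\{\mu\le T<\mu+\delta\}$. Then $\|y^*-y\|_p<\theta\rho$, so $y^*$ is an interior point. Moreover, $y^*\ge b$ on $A$, $y^*\le a$ outside $A$, and $b-a\ge g$. As $g$ was arbitrary, $\Gamma(Y)=\Gamma^*$.

Take $B=\{|T-\mu|<\eta\}$. For small $\eta$, the set $Z$ of Lemma 3 lies in $Y$. This proves *a)*, and *b)* follows from *a)* and (5).

Finally, let $y'\in Z$ equal $b$ on $B$. Then $V(y')\ge b$, while $V_t(y')\le a$ for $t\ge\mu+\eta$. For any $\delta'\in(\eta,\delta_0]$ we get
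$$V(y')-Q_{\delta'}(y')\ge(1-\eta/\delta')\,g .$$
Let $\eta\downarrow0$ and $g\uparrow\Gamma(Y)$. Together with (5), this proves *c)*. □

**Remark 1** For $L^p$-continuous approximants, *a)* reflects the discontinuity of VaR noted by Balbás *et al.* (2017). Lemma 3 shows that the obstruction goes beyond discontinuity. On the unit ball of an atomless $L^\infty$, VaR is Lipschitz. Nevertheless, the lemma with $B=\Omega$, $a=-1$ and $b=1$ shows that no DC functional approximates it there better than the constant $0$.

## 4 Optimizing the approximation for finitely many assets

We now consider the worst price over all probability spaces and all feasible sets of diameter at most one in two classes.

- $\mathcal L_d(\varepsilon)$ is the supremum of $\mathcal P(Y,\varepsilon)$ when $Y$ is the convex hull of $d$ random variables. These are long-only portfolios.
- $\mathcal S_d(\varepsilon)$ is the supremum when $Y$ is convex, centrally symmetric and of dimension at most $d$. These are long-short portfolios.

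Other diameters follow by scaling. For $0<\alpha<\beta<1$ and $0<\varepsilon<1/2$, put
$$\operatorname{kl}(\beta\|\alpha):=\beta\ln\frac\beta\alpha+(1-\beta)\ln\frac{1-\beta}{1-\alpha},\qquad c(\varepsilon):=\sup_{0<\alpha<\beta<1}\frac{\beta-\alpha-2\varepsilon}{2\operatorname{kl}(\beta\|\alpha)} .$$
Pinsker's inequality $\operatorname{kl}(\beta\|\alpha)\ge2(\beta-\alpha)^2$ gives $0<c(\varepsilon)\le1/(32\varepsilon)$. The choice $\alpha=1/2$, $\beta=1/2+4\varepsilon$ shows that $32\varepsilon\,c(\varepsilon)\to1$ as $\varepsilon\to0$.

**Theorem 5** *Let $0<\mu<1$ and $0<\varepsilon<1/2$.*

*a) $\mathcal L_d(\varepsilon)\le c(\varepsilon)\ln d+1$ for every $d\ge1$.*

*b) $\lim_{d\to\infty}\mathcal L_d(\varepsilon)/\ln d=c(\varepsilon)$. Finite probability spaces suffice for the lower bound.*

**Proof.** *a)* Let $Y$ be the convex hull of $\xi_1,\dots,\xi_d$. For $y\in Y$, let $\Psi(y)\in[-\ln d,0]$ be the minimum of $\sum_jx_j\ln x_j$ over the probability vectors $x$ with $\sum_jx_j\xi_j=y$.

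Consider a convex combination $z=\sum_i\lambda_iy_i$ with all $\lambda_i>0$. Let $x^i$ attain $\Psi(y_i)$. The vector $\bar x=\sum_i\lambda_ix^i$ represents $z$, so
$$\sum_i\lambda_i\Psi(y_i)-\Psi(z)\ge\sum_i\lambda_i\sum_jx^i_j\ln(x^i_j/\bar x_j).$$
Fix $i$ with $x^i\ne\bar x$. Let $\beta$ and $\alpha$ be the masses that $x^i$ and $\bar x$ give to $\{j;\ x^i_j>\bar x_j\}$. Since the diameter is at most one, $\|y_i-z\|_\infty\le\beta-\alpha$. The definition of $c(\varepsilon)$, extended by continuity to $\beta=1$, and the log-sum inequality give
$$\tfrac12\|y_i-z\|_\infty\le\varepsilon+c(\varepsilon)\operatorname{kl}(\beta\|\alpha)\le\varepsilon+c(\varepsilon)\sum_jx^i_j\ln(x^i_j/\bar x_j).$$
The inequality between the outer terms is trivial if $x^i=\bar x$. Hence $\Phi=c(\varepsilon)\Psi$ satisfies (4), and Lemma 2 applies.

*b)* Fix rationals $0<\alpha<\beta<1$ with $\beta-\alpha>2\varepsilon$, and write $D=\operatorname{kl}(\beta\|\alpha)$. Take $\theta>0$ such that
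$$\gamma:=(\beta-\alpha)/2-\theta>\varepsilon .$$
Let $n$ be a common denominator of $\alpha$ and $\beta$, and let $m$ be a large multiple of $2n$. We construct a market with about $e^{mD}$ assets, and a martingale of portfolios along which VaR alternates in sign for $m$ steps.

*The assets.* For $h\in\mathbb Z_n$, let $I_h=\{h+1,\dots,h+\alpha n\}\subset\mathbb Z_n$. Let $\nu_h$ be the law that spreads mass $\beta$ uniformly on $I_h$ and mass $1-\beta$ uniformly on its complement. The average of the $\nu_h$ is the uniform law.

For $\mathbf j=(j_1,\dots,j_m)\in\mathbb Z_n^m$, let $W_{\mathbf j}$ be the set of words $w\in\mathbb Z_n^m$ such that $w_i\in I_{j_i}$ for exactly $\beta m$ indices $i$. A uniform random word belongs to $W_{\mathbf j}$ with probability
$$e^{-mD}\binom m{\beta m}\beta^{\beta m}(1-\beta)^{(1-\beta)m}\ge\frac{e^{-mD}}{m+1},$$
because $\beta m$ is a mode of the binomial law with parameters $m$ and $\beta$. By symmetry, the $i$-th letter of a uniform element of $W_{\mathbf j}$ has law $\nu_{j_i}$.

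Draw $m^2$ independent batches, each consisting of $\lceil m^2(m+1)e^{mD}\rceil$ independent uniform words. Every draw will be an asset. Their number $d_m$ satisfies
$$\ln d_m=mD+O(\ln m). \tag{6}$$
For a portfolio $x$, let $z_{i,h}(x)$ be the total weight of the assets whose $i$-th letter belongs to $I_h$.

For fixed $\mathbf j$, a batch misses $W_{\mathbf j}$ with probability at most $e^{-m^2}$. Given that no batch misses it, the first hits of the $m^2$ batches are independent and uniform on $W_{\mathbf j}$. Let $x^{\mathbf j}$ be the equally weighted portfolio of these hits. We require that all $x^{\mathbf j}$ exist and that
$$|z_{i,h}(x^{\mathbf j})-\nu_{j_i}(I_h)|\le\theta\qquad\text{for all }\mathbf j,\ i,\ h. \tag{7}$$
By Hoeffding's inequality and a union bound, this fails with probability at most
$$n^m\big(m^2e^{-m^2}+2mn\,e^{-2\theta^2m^2}\big),$$
which tends to zero. For large $m$, fix draws for which (7) holds.

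*The martingale.* Let $\mathbf j$ be uniform on $\mathbb Z_n^m$, and put $X_k=\mathbf E(x^{\mathbf j}\mid j_1,\dots,j_k)$. Averaging (7) gives, for $1\le k\le m$,
$$z_{k,j_k}(X_k)\ge\beta-\theta,\qquad z_{i,h}(X_k)\le\alpha+\theta\quad\text{for all }i>k\text{ and all }h. \tag{8}$$

*The states.* For $1\le i\le m$ and $h\in\mathbb Z_n$, introduce a state $(i,h)$ of probability $q_i=\eta(n+1)^i$. In this state, the asset with word $w$ loses
$$(-1)^{i+1}\Big(1_{\{w_i\in I_h\}}-\frac{\alpha+\beta}2\Big).$$
Add a state of probability $\mu-n\sum_{i\text{ even}}q_i$ in which every asset loses $1$. Give the remaining probability to a state in which every asset loses $-1$. All probabilities are positive for small $\eta>0$. The set $Y$ of long-only portfolio losses has diameter at most one. Note also that $q_k>n\sum_{i<k}q_i$.

Let $M_k\in Y$ be the loss of $X_k$, where $k\ge1$. By (8), in a state $(i,h)$ with $i>k$, this loss is at least $\gamma$ if $i$ is even and at most $-\gamma$ if $i$ is odd. In the state $(k,j_k)$, it is at least $\gamma$ if $k$ is odd and at most $-\gamma$ if $k$ is even. Consequently,
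$$\begin{aligned}
\mathbb P(M_k\ge\gamma)&\ge\mu+q_k-n\sum_{i<k}q_i>\mu&&\text{for odd }k,\\
\mathbb P(M_k>-\gamma)&\le\mu-q_k+n\sum_{i<k}q_i<\mu&&\text{for even }k.
\end{aligned}$$
By (1), VaR falls by at least $2\gamma$ in each of the $m/2$ steps from an odd to an even index. Lemma 1 yields $\mathcal L_{d_m}(\varepsilon)\ge m(\gamma-\varepsilon)$.

Since assets may be repeated, $\mathcal L_d$ is non-decreasing in $d$. Hence (6) implies
$$\liminf_{d\to\infty}\frac{\mathcal L_d(\varepsilon)}{\ln d}\ge\frac{\gamma-\varepsilon}D .$$
Let $\theta\downarrow0$ and take the supremum over the rationals $\alpha,\beta$. The right hand side becomes $c(\varepsilon)$, and *a)* completes the proof. □

**Remark 2** The constant can be computed from one equation. For $t>0$, maximizing $\beta-\alpha-\operatorname{kl}(\beta\|\alpha)/t$ in $\beta$ gives $t^{-1}\ln(1-\alpha+\alpha e^t)-\alpha$. Maximizing next in $\alpha$ gives
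$$\psi(t)=\frac1t\ln\frac{e^t-1}t-\frac1t+\frac1{e^t-1},$$
which increases strictly from $0$ to $1$. Therefore $c(\varepsilon)=1/(2t)$, where $\psi(t)=2\varepsilon$.

Theorem 5*b* keeps $\varepsilon$ fixed. The next result gives bounds that hold for all $d$ and $\varepsilon$ at once, and it measures the effect of short sales.

**Theorem 6** *Let $0<\mu<1$, $0<\varepsilon<1/2$ and $d\ge1$. Then*

*a)* $\displaystyle d\Big(\frac1{64\varepsilon}-\varepsilon\Big)\le\mathcal S_d(\varepsilon)\le\frac d{64\varepsilon}+1,$

*b)* $\displaystyle \lfloor\log_2d\rfloor\Big(\frac1{64\varepsilon}-\varepsilon\Big)\le\mathcal L_d(\varepsilon)\le\frac{\ln d}{32\varepsilon}+1.$

**Proof.** *a)* Let $Y$ be symmetric about $y_0$, so that $\|y-y_0\|_\infty\le1/2$ on $Y$. By the theorem of John (1948), the span of $Y-y_0$ carries a Euclidean norm with $\|\cdot\|_\infty\le|\cdot|\le\sqrt d\,\|\cdot\|_\infty$. The function $\Phi(y)=|y-y_0|^2/(16\varepsilon)$ takes values in $[0,d/(64\varepsilon)]$. It satisfies (4), because
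$$\sum_i\lambda_i\Phi(y_i)-\Phi(z)=\sum_i\lambda_i\frac{|y_i-z|^2}{16\varepsilon}\qquad\text{and}\qquad\frac s2\le\varepsilon+\frac{s^2}{16\varepsilon}.$$
Lemma 2 gives the upper bound.

The lower bound is trivial for $\varepsilon\ge1/8$. Otherwise let $n\ge1$ be an integer nearest to $1/(16\varepsilon)$, and put $a=1/(4n)$. Introduce states $(i,j)$, for $1\le i\le d$ and $1\le j\le4n$, each of a small probability $\eta$. In the state $(i,j)$, the position $x\in[0,1]^d$ loses
$$(-1)^{j+1}\big(x_i-(j-\tfrac12)a\big).$$
Add a state of probability $\mu-2nd\eta$ with loss $1$, and give the remaining probability to a state with loss $-1$. The resulting set $Y$ is an affine image of the cube, and its diameter is at most one.

Suppose that $x_i=h_ia$ with integers $h_i$. All losses then have absolute value at least $a/2$. For fixed $i$, the number of states $(i,j)$ with a positive loss is $2n$ if $h_i$ is even and $2n+1$ if $h_i$ is odd. By (1), $V\le-a/2$ when all $h_i$ are even, and $V\ge a/2$ otherwise.

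Start with $h_i=2n$ for all $i$. Let $h_1$ perform a simple random walk until it reaches $0$ or $4n$, then do the same with $h_2$, and so on. The expected number of steps is $4n^2d$. Exactly half of the steps lead from an odd to an even value, and each of these lowers $V$ by at least $a$. Apply Lemma 1 up to a finite time and let this time tend to infinity. We obtain
$$\mathcal P(Y,\varepsilon)\ge2n^2d(a-2\varepsilon)=d\Big(\frac1{64\varepsilon}-4\varepsilon\Big(n-\frac1{16\varepsilon}\Big)^2\Big)\ge d\Big(\frac1{64\varepsilon}-\varepsilon\Big).$$

*b)* A cube of dimension $\lfloor\log_2d\rfloor$ has at most $d$ vertices, so the same example gives the lower bound. The upper bound follows from Theorem 5*a*. □

**Remark 3** The upper bounds in Theorems 5 and 6 use only property (2) of VaR. Every monetary risk measure, that is, every monotone and translation equivariant functional, has this property. Thus none of them has a larger leading constant than VaR.

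**Remark 4** The quotients $Q_\delta$ obey no bound of this kind, even for two assets. Let $\mu<\mu+\eta<1/2$. Suppose that the portfolio $x\in[0,1]$ loses $x-1/2$ with probability $\mu+\eta$, and nothing otherwise. Then $V=CVaR_{1-\mu}=(x-1/2)^+$, so the price is zero. At $x=1$, however, the error of $Q_\delta$ is $(1-\eta/\delta)^+/2$. An error of at most $1/4$ forces $\delta\le2\eta$, and then $J(\varphi_\mu/\delta)=\mu/(4\delta)\ge\mu/(8\eta)$.

## 5 Examples

### 5.1 Equally likely scenarios

Suppose that $\Omega$ consists of $N$ equally likely states, and put $k=\lfloor\mu N\rfloor$. We assume $1\le k\le N-2$, since otherwise VaR is the largest or the smallest coordinate. Let $S_j(y)$ be the sum of the $j$ largest coordinates of $y\in\mathbb R^N$. Then $V=S_{k+1}-S_k$, which is the known exact decomposition. We determine how much is saved by allowing an error. Put
$$D_j:=\frac{S_j}j-\frac{S_N-S_j}{N-j},\qquad\kappa:=\frac k{k+1},\qquad r:=\kappa\,\frac{N-k-1}{N-k}.$$
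Each $D_j$ is convex and non-negative.

**Theorem 7** *Let $Y\subset\mathbb R^N$ be non-empty, bounded, convex and permutation invariant, and put $\bar D=\sup_YD_k$. For every $\varepsilon\ge0$,*
$$\mathcal P(Y,\varepsilon)=\sum_{j\ge0}\big(\kappa r^j\bar D-2\varepsilon\big)^+ . \tag{9}$$
*For all such $Y$, the infimum is attained by the same pair,*
$$G=\frac{S_{k+1}}{k+1}-\varepsilon+\sum_{j\ge1}\big(r^jD_{k+1}-2\varepsilon\big)^+,\qquad H=\sum_{j\ge0}\big(\kappa r^jD_k-2\varepsilon\big)^+ .$$

**Proof.** Both functions are convex, and $H$ lies between $0$ and the right hand side of (9). Fix $y$. Let $V+u$ be the mean of its $k$ largest coordinates and $V-v$ the mean of its $N-k-1$ smallest ones, so that $u,v\ge0$. Then
$$b:=\kappa D_k=\kappa u+rv,\qquad a:=rD_{k+1}=r\kappa u+rv .$$
Hence $rb\le a\le b$, and
$$\frac{S_{k+1}}{k+1}-V=\kappa u=\sum_{j\ge0}r^j(b-a).$$
It follows that
$$G-H-V+\varepsilon=\sum_{j\ge0}\big(\min\{r^jb,2\varepsilon\}-\min\{r^ja,2\varepsilon\}\big).$$
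The intervals $(r^ja,r^jb)$ are disjoint, and this sum is the length of their union inside $[0,2\varepsilon]$. Thus $(G,H)$ is an $\varepsilon$-pair, which proves the upper bound in (9).

Conversely, take $y\in Y$ with mean $\bar y$, and put $s_j=r^jD_k(y)$. Averaging the $k$ largest coordinates, and separately the others, gives $\bar y+s_0e_k\prec y$. By (3),
$$\bar y+s_{j+1}e_k\prec\bar y+\kappa s_je_{k+1}\prec\bar y+s_je_k .$$
All these vectors and their permutations lie in $Y$, and
$$V(\bar y+\kappa s_je_{k+1})-V(\bar y+s_je_k)=\kappa s_j .$$
Apply Lemma 1 to finite pieces of this chain. The subtracted function of every $\varepsilon$-pair has Jensen gap at least $\sum_j(\kappa s_j-2\varepsilon)^+$. Taking the supremum over $y$ proves (9). □

For the cube $Y=[-1,1]^N$ we have $\bar D=2$. Since $1-r=N/((k+1)(N-k))$, a Riemann sum gives, for fixed $\mu$ and $0<\varepsilon<1$,
$$\lim_{N\to\infty}\frac{\mathcal P([-1,1]^N,\varepsilon)}{2\mu(1-\mu)N}=\int_0^\infty(e^{-t}-\varepsilon)^+dt=1-\varepsilon+\varepsilon\ln\varepsilon .$$
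The denominator is asymptotic to the Jensen gap $2k(N-k)/N$ of the exact decomposition. Every accuracy better than that of the constant $0$ therefore has a price linear in $N$.

### 5.2 Optimal investment

In terms of losses, the feasible set of Problem (37) of Balbás *et al.* (2017) is
$$Y=\{y\in L^2;\ \mathbb E(y)\le0,\ \mathbb E(z_\Pi y)\ge R-1,\ \|y\|_2\le M\}.$$
Here $R>1$ is the target return and $z_\Pi$ is a stochastic discount factor with mean one. Let $\sigma$ be its standard deviation. Suppose that $\mathbb P$ is atomless and $M\sigma>R-1$.

For $(R-1)/\sigma^2<s<M/\sigma$ and small $\eta>0$, the variable $s(z_\Pi-1)-\eta$ satisfies all three constraints strictly. Theorem 4 therefore applies. No sequence of DC functionals converges uniformly to VaR on this set, so the uniform convergence hypothesis cannot be restored by replacing the two CVaRs.

On the whole ball $\{\|y\|_2\le M\}$ the distance is explicit. A variable with jump $g$ has variance at least $\mu(1-\mu)g^2$, as one sees by conditioning on the event $\{T<\mu\}$ and its complement. The centered variable $g(1_A-\mu)$ with $\mathbb P(A)=\mu$ attains equality. Hence the uniform distance from VaR to the DC functionals on this ball is
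$$\frac M{2\sqrt{\mu(1-\mu)}} .$$
At the 99% confidence level, this is slightly more than five times the radius.

## 6 Conclusion

On bounded convex sets with interior points in an atomless $L^p$, $1\le p<\infty$, the limiting uniform error of the CVaR quotient can be improved by a factor of exactly two.

With finitely many assets and bounded differences between their losses, much more can be gained. The quotient has no distribution-free bound on its Jensen gap. The best approximations have gaps of order at most $(\ln d)/\varepsilon$ for long-only portfolios and $d/\varepsilon$ for symmetric long-short portfolios, and the leading constants above are sharp.

These results concern the accuracy and size of the approximations. We do not claim that the convex envelopes of Lemma 2 can be evaluated efficiently. Nor does the failure of uniform approximation rule out convergence of minimizers for other reasons.
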